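# One Fold Is Enough: A Short Proof of the Preimage Bound for Watermarking Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark loses capacity when a linear transformation followed by quantization merges different images. Petrov et al. (2025) control this loss with a theorem: inside any Euclidean ball, the preimage of a unit cube under a square matrix has at most the volume of an explicit concentric box–ball intersection. Their proof uses pseudo-inverses, zonotopes and a centring step that is an instance of Anderson's inequality. *How much of this is needed?* We prove the same inequality, for every square matrix and with the same constants, from a one-line width estimate and a reduction of the coordinates modulo the sides of the box. We also show that this volume need not bound the number of merged integer images. For quantization without clipping, the same proof gives a valid count with a larger box and ball.

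```
          -β           0           β
           |           |           |
before             AAAAAAAAAAAAAAAABBBBBBBB
after      BBBBBBBBAAAAAAAAAAAAAAAA
```

**Figure 1: Folding centres an interval without moving any point away from the origin.** Reduction modulo $2\beta$ fixes the piece A and translates the piece B. Done in every coordinate, it centres a box, preserves volume, and keeps points inside any ball around the origin.

## 1 Introduction

An invisible watermark assigns to each message an image close to a given cover. The message survives a transformation only if the images of different messages remain different afterwards. To bound capacity from below, one therefore bounds from above the set of images that share an output.

Petrov et al. (2025) do this for a linear map followed by quantization. Their Theorem 2, the one theorem that their paper proves, bounds the volume of such a set and underlies their conservative capacity estimates. Its proof first describes the preimage of a quantization cell as a Minkowski sum. It then centres the ball on this set, rewrites the set as a zonotope, and encloses the zonotope in a box. Only the box appears in the conclusion, which suggests a question:

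**Can we reach the box without describing the preimage?**

We can, and we obtain the following:

i. We prove the theorem in full, for singular and invertible square matrices alike (Theorem 1). The complete proof is the two steps of Appendix A. Beyond the singular value decomposition in the statement, it uses only the additivity of volume and its invariance under rigid motions.

ii. We show that the passage from this volume to a count of integer images needs a correction. The same two steps provide one for a fixed cover and a fixed linear map, with no clipping (Bound 1).

The simplification comes from changing the order of the argument:

**If we pass to the box first, centring takes only a reduction modulo its sides.**

## 2 Related work

**The original proof.** The statement and its constants are due to Petrov et al. (2025), and we know of no other proof. They parametrize the preimage with the Moore–Penrose inverse and compute the kernel term from the singular value decomposition. They then assert, without proof, that a symmetric polyhedron meets a ball in the largest volume when the two are concentric. This is true by the inequality of Anderson (1955), whose proof uses the Brunn–Minkowski inequality. Finally, they truncate the kernel directions and take the bounding box of the resulting zonotope (Girard, 2005). Our width estimate gives the same box directly, and folding replaces Anderson's inequality.

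**Reduction modulo a lattice.** Cutting a set along a lattice and translating the pieces into one cell goes back to Blichfeldt (1914). Reduction into the Voronoi cell does not increase norms, and it preserves volume on a fundamental domain. This appears in Regev and Stephens-Davidowitz (2016, Lemma 2.7), who credit similar results to Dadush (2012). Our folding map is the rectangular case, which we prove from scratch. The map is thus classical, and our contribution is to see that it reduces the preimage theorem to a width estimate.

**Volumes and integer points.** Constales (1997) and Aono and Nguyen (2017) give a series for the volume of a box–ball intersection. It is quoted as Theorem 1 in Petrov et al. (2025) and serves to evaluate the bound, but plays no part in proving it. Counting integer points by attaching a unit cube to each is standard; see, e.g., Ordentlich and Erez (2012, Lemma 1). Guihéneuf (2015) studies how often rounded isometries merge integer points.

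## 3 Bounds on what a linear transformation can merge

We fix notation in Section 3.1, bound volumes in Section 3.2, and turn to counts in Section 3.3.

### 3.1 Images, balls and boxes

An image is a point of $\{0,\dots,\rho\}^n$. The images with peak signal-to-noise ratio (PSNR) at least $\tau$ relative to a cover $c$ are those in the closed Euclidean ball $B[c,r]$ of radius $r=\rho\sqrt n\,10^{-\tau/20}$.

A *quantizer* is a map $Q:\mathbb R^n\to\mathbb Z^n$ each of whose fibres lies in a translate of $[0,1]^n$. Coordinatewise rounding and flooring are examples. The images that $x\mapsto Q[Mx]$ sends to one output thus lie in the preimage of a unit cube under $M$.

For $\beta\in(0,\infty)^n$ and $r>0$, we write the volume of the concentric box–ball intersection as

$$
W(\beta,r)=\operatorname{Vol}\Big[\prod_{i=1}^n[-\beta_i,\beta_i]\cap B[0,r]\Big]
=r^n\operatorname{Vol}\Big[\prod_{i=1}^n\Big[-\frac{\beta_i}{r},\frac{\beta_i}{r}\Big]\cap B[0,1]\Big].
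$$

Let $M=U\Sigma V^\top$ be any singular value decomposition of $M\in\mathbb R^{n\times n}$. Let $k$ be the rank, $\sigma_1\ge\dots\ge\sigma_k>0$ the nonzero singular values, and $u_i$, $v_i$ the columns of $U$, $V$. Set

$$
\beta_i=\begin{cases}\|u_i\|_1/(2\sigma_i), & i\le k,\\ r, & i>k.\end{cases}\tag{1}
$$

These are the entries of the vector $\operatorname{abs}[\tfrac12\Sigma^+U^\top]\mathbf 1_n+[\mathbf 0_k^\top,\,r\mathbf 1_{n-k}^\top]^\top$ used by Petrov et al., since row $i$ of $\Sigma^+U^\top$ is $u_i^\top/\sigma_i$ for $i\le k$ and zero otherwise.

### 3.2 The volume of a preimage

Inside the ball, the preimage of a unit cube has width at most $2\beta_i$ in the direction $v_i$. It therefore fits in a box with these sides, and the fold of Figure 1 centres that box. This gives the following result, proved in Appendix A.

> **Theorem 1** (Petrov et al., 2025, Theorem 2). Let $M\in\mathbb R^{n\times n}$ have any rank, let $C=b+[0,1]^n$ with $b\in\mathbb R^n$, and let $r>0$. With $\beta$ as in (1),
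> $$
> \sup_{c\in\mathbb R^n}\operatorname{Vol}\big[\{x: Mx\in C\}\cap B[c,r]\big]\le W(\beta,r).
> $$

Equality holds when $M=\Sigma$ is invertible and $U=V=I$, since the preimage is then itself a box with sides $2\beta_i$.

### 3.3 From volumes to numbers of images

Let $X$ be the set of admissible watermarked images, and let $L$ be the number of distinct outputs $Q[Mx]$ with $x\in X$. Choosing one input for each output encodes $L$ messages, so the capacity under $M$ is $\log_2L$ bits.

**Volume alone does not bound the count.** Bound 13 of Petrov et al. (2025) uses $W(\beta,r)$ as an upper bound on the number of integer images with a common output. It concludes that $L\ge|X|/W(\beta,r)$.

This does not hold for every $M$. For $M=\tfrac32I$ and $U=V=I$, we have $\beta_i=\tfrac13$ and $W(\beta,r)\le(2/3)^n<1$. The inequality would then give more outputs than inputs. The pixel range is not the cause: for the gray cover $c=128\cdot\mathbf 1$ and $r\le40$, all inputs and outputs lie in $[0,255]^n$.

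**A valid count.** We repair the step by attaching a unit cube to each image. This increases the width in the direction $v_i$ by at most $\|v_i\|_1$ and the radius by at most $\sqrt n/2$. Folding then gives the following bound, proved in Appendix B.

> **Bound 1: Fixed cover, linear transformation, PSNR constraint.** Let $X\subseteq\mathbb Z^n\cap B[c,r]$ be nonempty, and put $\gamma_i=\beta_i+\tfrac12\|v_i\|_1$. Then
> $$
> \log_2L\ \ge\ \log_2|X|-\log_2W\big(\gamma,\ r+\tfrac12\sqrt n\big).
> $$
> **Bound validity:** Any $M\in\mathbb R^{n\times n}$, $c\in\mathbb R^n$, $r>0$ and quantizer $Q$ as in Section 3.1. Outputs are not clipped. To count only outputs in the pixel range, restrict $X$ to the images that produce them.

## 4 Discussion

**Why is the proof shorter?** We compare two points of the preimage and never solve $Mx=z$. A singular matrix then needs no separate treatment, because the ball already bounds the width in the kernel directions. The preimage may also be empty or asymmetric, because only the enclosing box is centred.

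**What does it use about the cube?** Only its widths. Suppose $C$ is any compact set, convex or not, with width at most $w_i>0$ in the direction $u_i$ for $i\le k$. The same proof gives Theorem 1 with $\beta_i=w_i/(2\sigma_i)$ for $i\le k$.

**Limitations.** Theorem 1 has the same constants as the original, so it is equally loose when the preimage is far from a box. Bound 1 concerns one known cover and one known transformation. We have not recomputed the capacities tabulated by Petrov et al. Our example shows that their Bound 13 fails as a general inequality, but it does not show that those particular values are unattainable.

## References

T. W. Anderson. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176.

Y. Aono and P. Q. Nguyen. 2017. Random sampling revisited: Lattice enumeration with discrete pruning. In *EUROCRYPT*, pages 65–102.

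H. F. Blichfeldt. 1914. A new principle in the geometry of numbers, with some applications. *Transactions of the American Mathematical Society*, 15:227–235.

D. Constales. 1997. Solution to "The volume of the intersection of a cube and a ball in N-space". *SIAM Review*, 39(4):779–786.

D. Dadush. 2012. *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. PhD thesis, Georgia Institute of Technology.

A. Girard. 2005. Reachability of uncertain linear systems using zonotopes. In *Hybrid Systems: Computation and Control*.

P.-A. Guihéneuf. 2015. Discretizations of isometries. arXiv:1510.00722.

O. Ordentlich and U. Erez. 2012. A simple proof for the existence of "good" pairs of nested lattices. arXiv:1209.5083.

A. Petrov, P. Fernandez, T. Souček, and H. Elsahar. 2025. We can hide more bits: The unused watermarking capacity in theory and in practice. arXiv:2510.12812.

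O. Regev and N. Stephens-Davidowitz. 2016. A reverse Minkowski theorem. arXiv:1611.05979.

## Appendix A: Proof of Theorem 1

Fix $c$ and use the orthonormal coordinates $y=V^\top(x-c)$. The set to be measured becomes a compact set $S\subseteq B[0,r]$ of the same volume, which we may assume is nonempty.

**Step 1: Widths.** Let $y,y'\in S$ correspond to $x,x'$. Since $u_i^\top M=\sigma_iv_i^\top$ and $Mx-Mx'\in[-1,1]^n$,

$$
\sigma_i|y_i-y_i'|=|u_i^\top(Mx-Mx')|\le\|u_i\|_1\qquad(i\le k).
$$

For $i>k$, the ball gives $|y_i-y_i'|\le2r$. Hence

$$
|y_i-y_i'|\le2\beta_i\qquad\text{for all } y,y'\in S \text{ and all } i.\tag{2}
$$

**Step 2: Folding.** By (2), $S$ lies in a box $\prod_i[a_i,a_i+2\beta_i]$. Discarding the upper faces, which have volume zero, we may take $S\subseteq D=\prod_i[a_i,a_i+2\beta_i)$.

Let $\phi$ reduce each coordinate $y_i$ modulo $2\beta_i$ into $[-\beta_i,\beta_i)$. On $D$, this map is injective and is a translation on each of at most $2^n$ sub-boxes, so it preserves volume. It never increases $|y_i|$: a coordinate that changes has absolute value at least $\beta_i$ before and at most $\beta_i$ after. Thus $\phi(S)\subseteq\prod_i[-\beta_i,\beta_i]\cap B[0,r]$, and

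$$
\operatorname{Vol}S=\operatorname{Vol}\phi(S)\le W(\beta,r).\qquad\blacksquare
$$

## Appendix B: Proof of Bound 1

Let $F\subseteq X$ be the set of images with a given output. Then $MF$ lies in a unit cube, so Step 1 gives $|v_i^\top(x-x')|\le2\beta_i$ for all $x,x'\in F$ and all $i$. Put

$$
S=V^\top\big(F+[-\tfrac12,\tfrac12]^n-c\big).
$$

The unit cubes centred at the points of $F$ have disjoint interiors, so $\operatorname{Vol}S=|F|$. The set $S$ is compact and lies in $B[0,r+\tfrac12\sqrt n]$. Its width in coordinate $i$ is at most $2\beta_i+\|v_i\|_1=2\gamma_i$.

Step 2 used only compactness, the radius and the widths, so it gives $|F|\le W(\gamma,r+\tfrac12\sqrt n)$. Summing over the $L$ outputs yields $|X|\le L\,W(\gamma,r+\tfrac12\sqrt n)$, and taking logarithms completes the proof. $\blacksquare$
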